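\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\title{A short proof of posterior propriety for the two-component normal mixture Fay-Herriot model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\bf Abstract:} This article revisits the hierarchical Bayesian small area model of Chakraborty, Datta and Mandal, in which the random effects follow a mixture of two normal distributions and the prior is improper. These authors established propriety of the posterior by expanding the likelihood of $m$ areas into $2^m$ terms and treating three types of terms separately. We prove their theorem, under the same conditions, with no expansion and no cases. Each factor of the likelihood is a probability density whose height is controlled by the smaller of the two model variances. With $r$ regression coefficients, we integrate $r$ of the factors and bound the others by their height, which leaves one elementary integral. A matching lower bound shows that the conditions are also necessary.

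\section{Introduction}

\noindent Model-based small area estimation improves on direct survey estimates by linking the areas through a regression. The standard model for area-level data, due to Fay and Herriot (1979), is
\begin{equation}\label{eq:fh}
y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+v_i,\qquad i=1,\ldots,m.
\end{equation}
The direct estimate $y_i$ measures the small area mean $\theta_i$ with a sampling error $e_i\sim N(0,D_i)$ of known variance $D_i>0$. The vector $x_i\in\mathbb{R}^r$ contains the covariates, $v_i\sim N(0,A)$ is a random effect, and all errors and effects are independent.

\bigskip\noindent A few outlying areas can inflate the estimate of $A$ and weaken the shrinkage in every area. Datta and Lahiri (1995) addressed this problem with scale mixtures of normal distributions for the random effects. Chakraborty, Datta and Mandal (2016), hereafter CDM, used a mixture of two normal distributions with unknown variances and an unknown mixing proportion. Their hierarchical Bayes (HB) analysis has an improper prior, and their main result (Theorem 2.1 of that paper) gives conditions for a proper posterior. Related models for unit-level data were later studied by Chakraborty et al.\ (2019) and Goyal et al.\ (2019).

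\bigskip\noindent The only earlier proof of the area-level theorem that we know of is that of CDM. They compare the likelihood with one having equal sampling variances and expand the latter into $2^m$ terms, one for each allocation of the areas to the two components. The two terms in which a component is empty are handled separately. For each remaining term, they take a maximal linearly independent set of covariate vectors from the first component, complete it to a basis from the second, and evaluate a normal integral in the resulting coordinates. The powers of the two variances then depend on the allocation and on the rank of a submatrix of the design. A last inequality removes this dependence.

\bigskip\noindent In this paper we leave the mixture densities intact. We change variables in $r$ factors of the likelihood and bound the other $m-r$ factors by their maximum. This device is known in robust regression. Gagnon et al.\ (2020, proof of Proposition 2.1) used it for errors with a common, fully specified density and a single scale parameter, a setting that does not include the present model. In a similar spirit, Fern\'andez and Steel (2000) showed that, for regression with scale mixtures of normal errors under the usual reference prior, existence of the posterior does not depend on the mixing distribution. The use of $r$ independent covariate vectors and the form of our final integral are already in CDM. Our contribution is to observe that the ordering of the two variances bounds each whole mixture density, uniformly in the larger variance and in the mixing proportion. The device can therefore be applied just once, to the likelihood itself.

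\bigskip\noindent Section~\ref{sec:model} presents the model and the theorem of CDM. In Section~\ref{sec:sharp} we add a converse and a consequence for posterior moments, neither of which is needed to prove the theorem. Section~\ref{sec:disc} contains some closing remarks, and complete proofs are in the Appendix.

\section{Two-component normal mixture model}\label{sec:model}

CDM replaced (\ref{eq:fh}) by
\begin{equation}\label{eq:model}
y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+(1-\delta_i)v_{1i}+\delta_iv_{2i},\qquad i=1,\ldots,m.
\end{equation}
Given the parameters, the variables $e_i\sim N(0,D_i)$, $v_{1i}\sim N(0,A_1)$, $v_{2i}\sim N(0,A_2)$ and $\delta_i\sim\mbox{Bernoulli}(1-p)$ are all independent. For $\beta\in\mathbb{R}^r$ and $0<p<1$, the prior is
\begin{equation}\label{eq:prior}
\pi(\beta,A_1,A_2,p)\propto A_1^{-\alpha_1}A_2^{-\alpha_2}\,I(0<A_1<A_2<\infty).
\end{equation}

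\bigskip\noindent Let $\phi(u;t)=(2\pi t)^{-1/2}e^{-u^2/(2t)}$. Under (\ref{eq:model}) the residuals $y_i-x_i^T\beta$ are independent, with densities
\begin{equation}\label{eq:f}
f_i(u)=p\,\phi(u;A_1+D_i)+(1-p)\,\phi(u;A_2+D_i),
\end{equation}
which depend on $(A_1,A_2,p)$ but not on $\beta$. The likelihood is $L=\prod_{i=1}^m f_i(y_i-x_i^T\beta)$. Since $L>0$, the posterior is proper exactly when
\begin{equation}\label{eq:M}
M(y)=\int_0^\infty\!\int_{A_1}^\infty\!\int_0^1\!\int_{\mathbb{R}^r}
L\,A_1^{-\alpha_1}A_2^{-\alpha_2}\,d\beta\,dp\,dA_2\,dA_1
\end{equation}
is finite. The joint posterior that includes the $\theta_i$'s and $\delta_i$'s has the same normalizing constant. We write $X=(x_1,\ldots,x_m)^T$ for the design matrix.

\begin{thm}[Chakraborty, Datta and Mandal]\label{thm:main}
Let $X$ have rank $r$ and let $\alpha_2>1$. Suppose that
\[
\mbox{(a)}\ \ m>r+2(2-\alpha_1-\alpha_2)\qquad\mbox{and}\qquad\mbox{(b)}\ \ 2-\alpha_1-\alpha_2>0.
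\]
Then, for every $y\in\mathbb{R}^m$, the model (\ref{eq:model}) with the prior (\ref{eq:prior}) has a proper posterior.
\end{thm}

\bigskip\noindent The first sentence of the theorem records standing assumptions of CDM. They impose $\alpha_1<1<\alpha_2$ when they introduce the prior, and their proof uses the inverse of $X^TX$. We do not list $\alpha_1<1$ because it follows from $\alpha_2>1$ and (b). CDM also noted that the uniform prior on $p$ may be replaced by a beta prior. The proof in the Appendix applies unchanged to any proper prior on $p$.

\section{Exploration of the propriety conditions}\label{sec:sharp}

The upper bound that proves Theorem~\ref{thm:main} is exact up to a constant factor. As a result, none of the hypotheses can be weakened.

\begin{thm}\label{thm:converse}
Let $\alpha_1$ and $\alpha_2$ be any real numbers. If the model (\ref{eq:model}) with the prior (\ref{eq:prior}) has a proper posterior for some $y\in\mathbb{R}^m$, then $X$ has rank $r$, $\alpha_2>1$, and conditions (a) and (b) hold.
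\end{thm}

\bigskip\noindent The two theorems determine which posterior moments of the variances exist. Suppose that the posterior is proper and $k>0$. Multiplying the integrand of (\ref{eq:M}) by $A_j^k$ amounts to replacing $\alpha_j$ by $\alpha_j-k$. Hence $E(A_1^k\,|\,y)$ is finite if and only if
\begin{equation}\label{eq:mom}
m>r+2(2-\alpha_1-\alpha_2+k),
\end{equation}
and $E(A_2^k\,|\,y)$ is finite if and only if (\ref{eq:mom}) holds and $k<\alpha_2-1$. In particular, under the choice $(\alpha_1,\alpha_2)=(0.3,1.3)$ in the data analysis of CDM, the posterior mean of $A_2$ is infinite. With this prior, $A_2$ should be summarized by its posterior quantiles, which they also report.

\section{Discussion}\label{sec:disc}

\noindent Our proof of Theorem~\ref{thm:main} uses two facts about the densities $f_i$: they integrate to one, and they are bounded by $(A_1+\min_jD_j)^{-1/2}$. It never asks which component an area belongs to. This explains why all $2^m$ terms in the original argument lead to the same conditions.

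\bigskip\noindent The proof also gives each hypothesis a single role. Full rank permits the integration over $\beta$, and $\alpha_2>1$ permits the integration over $A_2$. Conditions (b) and (a) control the remaining integral over $A_1$ at zero and at infinity, respectively.

\section*{References}

\begin{enumerate}

\item Chakraborty, A., Datta, G. S., and Mandal, A. (2016). A two-component normal mixture alternative to the Fay-Herriot model. {\it Statistics in Transition}, {\bf 17}, 67-90. Our citations refer to the preprint, arXiv:1510.04482.

\item Chakraborty, A., Datta, G. S., and Mandal, A. (2019). Robust hierarchical Bayes small area estimation for the nested error linear regression model. {\it International Statistical Review}, {\bf 87}, S158-S176.

\item Datta, G. S., and Lahiri, P. (1995). Robust hierarchical Bayes estimation of small area characteristics in the presence of covariates and outliers. {\it Journal of Multivariate Analysis}, {\bf 54}, 310-328.

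\item Fay, R. E., and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it Journal of the American Statistical Association}, {\bf 74}, 269-277.

\item Fern\'andez, C., and Steel, M. F. J. (2000). Bayesian regression analysis with scale mixtures of normals. {\it Econometric Theory}, {\bf 16}, 80-101.

\item Gagnon, P., Desgagn\'e, A., and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. {\it Bayesian Analysis}, {\bf 15}, 389-414. arXiv:1612.06198.

\item Goyal, S., Datta, G. S., and Mandal, A. (2019). A hierarchical Bayes unit-level small area estimation model for normal mixture populations. arXiv:1910.12471.

\end{enumerate}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $a=\min_iD_i>0$. All integrands below are nonnegative, so Tonelli's theorem justifies the iterated integrals.

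\subsection*{Proof of Theorem~\ref{thm:main}}

Since $A_1<A_2$, both normal densities in (\ref{eq:f}) have variance at least $A_1+a$. Their weighted average therefore satisfies $f_i\le(A_1+a)^{-1/2}$.

\bigskip\noindent As $X$ has rank $r$, we may number the areas so that $F=(x_1,\ldots,x_r)^T$ is non-singular. Bounding the last $m-r$ factors of $L$ gives
\begin{equation}\label{eq:upper}
\int_{\mathbb{R}^r}L\,d\beta
\le (A_1+a)^{-\frac{m-r}{2}}\int_{\mathbb{R}^r}\prod_{i=1}^r f_i(y_i-x_i^T\beta)\,d\beta
=\frac{(A_1+a)^{-\frac{m-r}{2}}}{|\det F|}.
\end{equation}
The equality follows from the substitution $u_i=y_i-x_i^T\beta$, $i=1,\ldots,r$, because each $f_i$ integrates to one. The bound involves neither $p$ nor $A_2$. Inserting it in (\ref{eq:M}) and using $\int_{A_1}^\infty A_2^{-\alpha_2}dA_2=A_1^{1-\alpha_2}/(\alpha_2-1)$, we obtain
\begin{equation}\label{eq:final}
M(y)\le\frac{1}{(\alpha_2-1)\,|\det F|}\int_0^\infty A_1^{1-\alpha_1-\alpha_2}\,(A_1+a)^{-\frac{m-r}{2}}\,dA_1 .
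\end{equation}
This integral converges at zero because $1-\alpha_1-\alpha_2>-1$ by (b), and at infinity because $1-\alpha_1-\alpha_2-\frac{m-r}{2}<-1$ by (a). $\square$

\subsection*{Proof of Theorem~\ref{thm:converse}}

Suppose that $M(y)<\infty$. If $X$ had rank less than $r$, the positive function $L$ would be constant in some direction of $\beta$, and its integral over $\beta$ would be infinite for all $(A_1,A_2,p)$. Hence $X$ has rank $r$.

\bigskip\noindent Put $t=A_1+a$. On the ball $\|\beta\|\le\sqrt t$ we have
\[
t\le A_1+D_i\le\frac{D_i}{a}\,t
\qquad\mbox{and}\qquad
|y_i-x_i^T\beta|\le\Big(\frac{|y_i|}{\sqrt a}+\|x_i\|\Big)\sqrt t .
\]
Keeping only the first term of (\ref{eq:f}), we get $f_i(y_i-x_i^T\beta)\ge c_i\,p\,t^{-1/2}$ on this ball, where $c_i>0$ does not depend on $(\beta,A_1,A_2,p)$. The volume of the ball is a constant multiple of $t^{r/2}$. Thus $\int_{\mathbb{R}^r}L\,d\beta\ge c\,p^m\,t^{-(m-r)/2}$ for a constant $c>0$, and
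\[
M(y)\ge\frac{c}{m+1}\int_0^\infty A_1^{-\alpha_1}(A_1+a)^{-\frac{m-r}{2}}\int_{A_1}^\infty A_2^{-\alpha_2}\,dA_2\,dA_1 .
\]
The inner integral is infinite for every $A_1$ unless $\alpha_2>1$. So $\alpha_2>1$, and the right hand side is a positive multiple of the integral in (\ref{eq:final}). Its convergence at zero forces (b), and its convergence at infinity forces (a). $\square$

\end{document}
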